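# A Nearly Optimal Oracle Bound for Ordered Subsets Minimization over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing over the standard simplex in $\mathbf R^n$ a sum of $k$ convex functions, each $L$-Lipschitz in the norm $\|\cdot\|_p$, $1\le p\le 2$. The components are visited in a fixed cyclic order, and a visit yields one value and one subgradient. The error bound of Ordered Subsets Mirror Descent after $t$ passes decays like $kLt^{-1/2}$. We construct a deterministic cyclic method with error
$$O\Big(kL\,\ln^{9/2}(2nkt)\,\big[t^{-(2-1/p)}+(kt)^{-(3/2-1/p)}\big]\Big).$$
For $n\ge132kt^3$, no deterministic method making $kt$ oracle calls, in any order, improves this by more than the logarithmic factor. The result counts oracle calls only: the method stores all subgradients and solves auxiliary problems involving Gaussian expectations exactly.

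**Key words:** ordered subsets, incremental subgradient methods, mirror descent, bundle methods, information-based complexity.

## 1 Introduction

Our aim is to determine how much can be gained by splitting a nonsmooth convex objective into subsets and processing them in a fixed order. Ben-Tal, Margalit and Nemirovski ([BMN01], Theorem 5.1) proved that their Ordered Subsets Mirror Descent (OSMD) method converges at the rate $t^{-1/2}$ in the number $t$ of passes. Their estimate shows no benefit from splitting.

We study the family of problems on which they focus: minimization over the simplex, with Lipschitz constants measured in $\|\cdot\|_p$, $1\le p\le2$. For this family, in high dimension, we find the best deterministic rate up to a logarithmic factor. For $p=2$ and $k$ subsets, it replaces $t^{-1/2}$ by $t^{-3/2}+(kt)^{-1}$.

Section 2 states the problem and reviews the known bounds. Section 3 introduces a Gaussian perturbation of Mirror Descent and gives the key estimate: the error of predicting a component is bounded *linearly* by the decrease of a potential. Section 4 presents the method, its efficiency estimate and the lower bound. Two proofs are placed in the appendices.

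## 2 The optimization problem

Let $n\ge2$, and consider
$$f(x)=\sum_{\ell=1}^k f_\ell(x)\to\min\ \Big|\ x\in\Delta_n=\Big\{x\in\mathbf R^n_+:\sum_jx_j=1\Big\},\tag{1}$$
with optimal value $f_*$. Fix $p\in[1,2]$, let $q$ be the conjugate exponent, and put $\rho=1/q=1-1/p\in[0,1/2]$.

Each $f_\ell$ is convex and $L$-Lipschitz on $\Delta_n$ w.r.t. $\|\cdot\|_p$. An *oracle call* at $(\ell,x)$, $x\in\Delta_n$, returns $f_\ell(x)$ and a subgradient $g$ with $\|g\|_q\le L$. A *pass* consists of $k$ calls, for $\ell=1,\dots,k$ in this order.

**Earlier work.** With the $\|\cdot\|_p$-setup, $p>1$, Theorem 5.1 of [BMN01] bounds the error by $O(1)kL/\sqrt{(p-1)t}$. Here and below, $O(1)$ is an absolute constant. The table lists worst-case errors after $kt$ calls, divided by $kL$. Logarithms and factors depending only on $p$ are omitted.

| Access to the components | Error | Source |
|---|---|---|
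| cyclic | $t^{-1/2}$ | [BMN01]; [NB01] for $p=2$ |
| random reshuffling, $p=2$ | $k^{-1/4}t^{-1/2}$ | [KLMS22], [LZ25] |
| independent sampling | $(kt)^{-1/2}$ | [NB01], [NJLS09] |
| full subgradients of $f$ | $t^{-1/2-\rho}$ | [BGMM26], [MG26] |
| cyclic | $t^{-1-\rho}+(kt)^{-1/2-\rho}$ | Theorem 4.1 |

The closest results are those in the fourth row, obtained for the $\ell_1$-ball; see also [Log26] for $p=2$. They exploit the fact that the domain is much smaller than the $\ell_p$-ball. They rely on affine minorants of the whole objective, each of which costs a pass in our setting. Up to logarithms, Theorem 4.1 improves their bound by the factor $\min\{\sqrt t,\,k^{1/2+\rho}\}$.

For finite sums on a Euclidean ball, Woodworth and Srebro [WS16] showed that the optimal deterministic rate is $t^{-1}$ when proximal mappings of the components are available. Our lower bound adapts their construction.

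**Ideas taken from elsewhere.**

- Gaussian averages of maximizers are relatives of the Steiner point. Bounding their movement by the decrease of a potential comes from convex body chasing ([BKLLS20], [Sel20]). Movement bounds are applied to optimization in [MG26] and [Log26].
- Our inner loop follows a perturbed leader [KV05] with a prediction of the next loss [RS13].
- Separate models of the components are used in incremental bundle methods [ES10].
- Multipliers that reconcile different query points are standard in decentralized optimization [LLZ20]. The weighted part of our penalty is inspired by Sherman's regularizer [She17].

The main new ingredient is Lemma 3.2. It makes a minorant of a *single component* count as progress.

## 3 A perturbed Mirror Descent scheme on the simplex

### 3.1 The setup

By scaling, assume that $L=1$. Given the number $t$ of passes, set
$$\Lambda=\lceil10\ln(2nkt)\rceil,\qquad T=\lfloor (t-1)/\Lambda\rfloor .$$
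Throughout this section we assume $T\ge640\Lambda$. The other case will be trivial. Put
$$\lambda=(kT)^{1/2-\rho}+k\Lambda T^{-\rho},\qquad \mu=\frac{\lambda}{kT},\qquad B=\frac{T}{20\lambda\Lambda},\qquad\gamma=\frac1{3\lambda\Lambda}.\tag{2}$$
Since $\Lambda\ge14$, $\lambda\ge1$ and $B\mu=1/(20k\Lambda)$, we have
$$\gamma\le B,\qquad B\lambda\ge32,\qquad 2B(4+\mu\ln t)\le t,\qquad e^\Lambda\ge16kt^3,\qquad 2^\Lambda\ge kt.\tag{3}$$

Let $\|g\|_q\le1$. The $N$ entries of $g$ largest in magnitude form a vector of Euclidean norm at most $N^{1/2-\rho}$. The other entries have magnitude at most $N^{-\rho}$. Taking $N=kT$, we can write
$$g=g^\sharp+g^\flat,\qquad\|g^\sharp\|_2\le\lambda,\qquad\|g^\flat\|_\infty\le\sqrt{\lambda\mu}.\tag{4}$$
Taking $N=T$ and using duality, we get
$$\|v\|_p\le T^{-\rho}\big(\sqrt T\|v\|_2+\|v\|_1\big)\qquad\forall v\in\mathbf R^n.\tag{5}$$

Let $w(x)=\sum_jx_j\ln x_j$, and let $\mathrm{KL}(u\|x)=\sum_ju_j\ln(u_j/x_j)$. Recall that KL is jointly convex. On $\Delta_n$ it dominates both $\frac12\|u-x\|_1^2$ and $\|\sqrt u-\sqrt x\|_2^2$, where square roots are taken entrywise.

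Call $\Phi:\mathbf R^n\to\mathbf R$ *admissible* if it is convex and $C^\infty$. Define
$$h_\Phi(\theta)=\max_{x\in\Delta_n}\big[\theta^Tx-\Phi(x)-w(x)\big].$$
The maximizer $x_\Phi(\theta)$ is unique, has positive entries, and equals $\nabla h_\Phi(\theta)$. It is smooth in $\theta$ by the Implicit Function Theorem. For a standard Gaussian vector $\theta\in\mathbf R^n$, define the *potential* and the *center* of $\Phi$ by
$$W(\Phi)=\mathbf E\,h_\Phi(\theta),\qquad c(\Phi)=\mathbf E\,x_\Phi(\theta).$$
Both are deterministic. All minima of functions below are over $\Delta_n$.

**Lemma 3.1** *Let $\Phi,\Phi'$ be admissible, and write $x=x_\Phi(\theta)$, $x'=x_{\Phi'}(\theta)$. Then:*

(i) $h_\Phi(\theta)-h_{\Phi'}(\theta)\ge(\Phi'-\Phi)(x')+\mathrm{KL}(x'\|x)$.

(ii) $-\min\Phi\le W(\Phi)\le\Lambda-\mathbf E\,\Phi(x)\le\Lambda-\min\Phi$.

(iii) *If $0\le\Phi'-\Phi\le kt$ on $\Delta_n$ and $d=W(\Phi)-W(\Phi')$, then*
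$$\big\|\sqrt{c(\Phi)}-\sqrt{c(\Phi')}\big\|_2^2\le d,\qquad\|c(\Phi)-c(\Phi')\|_2\le\sqrt{2\Lambda}\,d+1/t .$$

**Proof.** The optimality condition for $x$ and the convexity of $\Phi$ give
$$h_\Phi(\theta)\ge\theta^Tu-\Phi(u)-w(u)+\mathrm{KL}(u\|x)\qquad\forall u\in\Delta_n .$$
Taking $u=x'$ proves (i). Taking a minimizer of $\Phi$ for $u$ and averaging proves the first inequality in (ii). The second follows from $\mathbf E[\theta^Tx-w(x)]\le\sqrt{2\ln n}+\ln n\le\Lambda$, and the third is evident.

The first bound in (iii) follows from (i) and the properties of KL. For the second, let $\chi=h_\Phi-h_{\Phi'}$, so that $0\le\chi\le kt$ and $\nabla\chi=x-x'$. For a unit vector $u$, Gaussian integration by parts gives
$$u^T\big(c(\Phi)-c(\Phi')\big)=\mathbf E[\chi\,u^T\theta]\le\sqrt{2\Lambda}\,d+kt\,\mathbf E\big[u^T\theta\,;\,u^T\theta>\sqrt{2\Lambda}\big].$$
The last term is at most $kte^{-\Lambda}\le1/t$. ∎

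### 3.2 Models of the components

A call at $(\ell,x)$ provides the affine minorant $a(u)=f_\ell(x)+g^T(u-x)$ of $f_\ell$, which we call a *piece*. The *model* formed from pieces $a_1,\dots,a_\nu$, $1\le\nu\le t$, is the admissible function
$$m(u)=\mu\ln\Big(\frac1t\sum_{r=1}^\nu e^{a_r(u)/\mu}\Big).$$
Adding a piece increases the model. Every piece is at least $f_\ell-4$ on $\Delta_n$. Hence, by (3),
$$\max_ra_r-\mu\ln t\le m\le f_\ell,\qquad 2B(f_\ell-m)\le t\qquad\text{on }\Delta_n.\tag{6}$$

We regard $\mathbf E\,m(x_\Phi(\theta))$ as a prediction of the value of $f_\ell$ at $c(\Phi)$. The next lemma bounds the amount by which this prediction can be too low.

**Lemma 3.2** *Let $m$ be a model with fewer than $t$ pieces, and let $m^+$ be obtained by adding a piece $a$. Let $\Psi$ be admissible and $B\le b\le2B$. Put $\Phi=\Psi+bm$ and $\Phi^+=\Psi+bm^+$. Then*
$$\gamma\big[a(c(\Phi))-\mathbf E\,m(x_\Phi(\theta))-\mu\Lambda\big]\le W(\Phi)-W(\Phi^+).\tag{7}$$

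**Proof.** $1^0$. Let $d$ be the right hand side of (7). Put
$$\Phi'=\tfrac12(\Phi+\Phi^+),\qquad x=x_\Phi(\theta),\qquad x'=x_{\Phi'}(\theta),\qquad\chi=h_\Phi-h_{\Phi'}.$$
Since $\Phi\le\Phi'\le\Phi^+$, we have $\mathbf E\chi\le d$. By (6), $0\le\chi\le t$. Lemma 3.1(i) yields
$$(m^+-m)(x')\le2\chi/b,\qquad\|x'-x\|_1\le\sqrt{2\chi}.\tag{8}$$

Let $g_r$ and $g$ be the slopes of $a_r$ and $a$. Let $\pi_r=\pi_r(\theta)$ be the probabilities proportional to $e^{a_r(x')/\mu}$. The gradient of the convex function $m-a$ at $x'$ is $V+V^\flat$, where, in the notation of (4),
$$V(\theta)=\sum_r\pi_r(g_r^\sharp-g^\sharp),\qquad V^\flat(\theta)=\sum_r\pi_r(g_r^\flat-g^\flat).$$
Convexity, the inequality $a\le m^++\mu\ln t$, and (8) give
$$(a-m)(x)\le\frac{2\chi}b+\mu\ln t+(V^\flat)^T(x'-x)+V^T(x'-x).\tag{9}$$

$2^0$. By (4) and (8),
$$(V^\flat)^T(x'-x)\le2\sqrt{\lambda\mu}\sqrt{2\chi}\le2\lambda\chi+\mu .$$

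$3^0$. The functions $\chi$ and $V$ are bounded and have bounded derivatives (for $V$, see Appendix 1). Since $\nabla\chi=x-x'$, Gaussian integration by parts gives
$$\mathbf E\,V^T(x'-x)=\mathbf E[\chi Z],\qquad Z=\operatorname{div}V-V^T\theta .$$
We prove in Appendix 1 that
$$\mathbf E\,e^{Z/(2\lambda)}\le8t.\tag{10}$$
As $Z\le2\lambda\Lambda+2\lambda e^{Z/(2\lambda)-\Lambda}$ and $0\le\chi\le t$, relations (10) and (3) imply
$$\mathbf E[\chi Z]\le2\lambda\Lambda d+16\lambda t^2e^{-\Lambda}\le2\lambda\Lambda d+\mu .$$

$4^0$. Take expectations in (9), recalling that $a$ is affine:
$$a(c(\Phi))-\mathbf E\,m(x)\le(2/b+2\lambda+2\lambda\Lambda)d+\mu(\ln t+2)\le3\lambda\Lambda d+\mu\Lambda .$$
This is (7). ∎

## 4 The Ordered Subsets version of the scheme

Within a pass, the components are queried at different points. We record the accumulated displacement of component $\ell$ in a vector $S_\ell$ and penalize it. The penalty involves the Huber function
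$$H(v,\omega)=\max_{|y|\le1}\big[yv-\omega y^2/2\big],\qquad v\in\mathbf R,\ \omega>0.$$

If $T<640\Lambda$, the method returns the barycenter of $\Delta_n$. Otherwise it proceeds as follows.

- *Initialization:* Make one pass at the barycenter. This gives each model $m_\ell$ its first piece.

- *Stage $i$, $i=1,\dots,\Lambda$:* Set
$$D=D_i\equiv2^{1-i}kt+6\Lambda,\qquad\delta=3\sqrt\Lambda\,D/T,\qquad S_1=\dots=S_k=0,$$
and perform the outer iterations $s=1,\dots,T$ below. Write $F_s$ and $F_{s+1}$ for the sum $\sum_\ell m_\ell$ before and after iteration $s$. Put $z_s=c(BF_s)$ for $1\le s\le T+1$.

  **O.1)** Set $G_0=BF_s$, $\ \omega_{s,j}=\max_{1\le r\le s}z_{r,j}$, and
  $$\psi_s(S)=T^{-\rho}\Big[\frac{\|S\|_2^2}{2\delta}+\sum_jH\big((S)_j,\omega_{s,j}\big)\Big].$$

  **O.2)** For $\ell=1,\dots,k$, perform the inner iteration:

  **I.1)** Find $x_s^\ell\in\Delta_n$ and $y_s^\ell\in\mathbf R^n$ such that
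  $$y_s^\ell=\nabla\psi_s(S_\ell+x_s^\ell-z_s),\qquad x_s^\ell=c(\widehat G_\ell),\tag{11}$$
  where $\widehat G_\ell(u)=G_{\ell-1}(u)+\gamma\big[m_\ell(u)+u^Ty_s^\ell\big]$.

  **I.2)** Call the oracle at $(\ell,x_s^\ell)$ and add the resulting piece to $m_\ell$, obtaining $m_\ell^+$. Set
  $$G_\ell=\widehat G_\ell+(B+\gamma)(m_\ell^+-m_\ell),$$
  and replace $m_\ell$ by $m_\ell^+$.

  **O.3)** Compute $d_s=W(BF_s)-W(BF_{s+1})$. If $d_s\le2D/T$, call the iteration *productive* and add $x_s^\ell-z_{s+1}$ to $S_\ell$ for every $\ell$. Otherwise leave the $S_\ell$ unchanged. The new pieces are kept in both cases.

- *Approximate solution:* The result of a stage is the average of $z_{s+1}$ over its productive iterations. The method returns the result $x^t$ of the last stage.

System (11) is solvable by Brouwer's theorem. Indeed, $c(\Phi+v^T\cdot)=\mathbf E\,x_\Phi(\theta-v)$ is continuous in $v$, so substituting the first equation into the second gives a continuous map of $\Delta_n$ into itself. The proof below shows that every stage has productive iterations. The method makes $1+\Lambda T\le t$ passes.

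Our main result is the following.

**Theorem 4.1** *Let $1\le p\le2$. Assume that the components in (1) are convex and $L$-Lipschitz on $\Delta_n$ w.r.t. $\|\cdot\|_p$, and that the subgradients returned by the oracle satisfy $\|g\|_q\le L$. For all $k,t\ge1$, the above deterministic method, applied to $f/L$, makes at most $t$ cyclic passes and returns $x^t\in\Delta_n$ with*
$$f(x^t)-f_*\le O(1)\,kL\,\ln^{9/2}(2nkt)\Big[t^{-(2-1/p)}+(kt)^{-(3/2-1/p)}\Big].\tag{12}$$

**Proof.** Let $L=1$. If $T<640\Lambda$, then $t\le640\Lambda^2$, and (12) follows from the trivial error bound $2k$. Assume from now on that $T\ge640\Lambda$.

$1^0$. We show by induction that at the beginning of each stage
$$B(f_*-\min F_1)+\Lambda\le D.\tag{13}$$
For the first stage this follows from (6).

Consider a stage satisfying (13). The models increase and stay below the components. Hence $d_s\ge0$, and Lemma 3.1(ii) gives
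$$\sum_{s=1}^Td_s\le B(\min F_{T+1}-\min F_1)+\Lambda\le D.\tag{14}$$
Consequently, the set $I$ of productive iterations has $|I|\ge T/2$.

$2^0$. *The estimate for one pass.* Fix $s$. With $m_\ell$ denoting the model before its update, Lemma 3.1(i) gives
$$W(G_{\ell-1})-W(\widehat G_\ell)\ge\gamma\big[\mathbf E\,m_\ell(x_{\widehat G_\ell}(\theta))+(y_s^\ell)^Tx_s^\ell\big].$$
The function $\widehat G_\ell$ is the sum of $(B+\gamma)m_\ell$, a linear function, and positive multiples of the other models. So Lemma 3.2 applies with $b=B+\gamma$. The new piece equals $f_\ell(x_s^\ell)$ at $x_s^\ell=c(\widehat G_\ell)$, whence
$$W(\widehat G_\ell)-W(G_\ell)\ge\gamma\big[f_\ell(x_s^\ell)-\mathbf E\,m_\ell(x_{\widehat G_\ell}(\theta))-\mu\Lambda\big].$$
Adding the two inequalities and summing over $\ell$, we obtain
$$W(BF_s)-W(G_k)\ge\gamma\sum_\ell\big[f_\ell(x_s^\ell)+(y_s^\ell)^Tx_s^\ell-\mu\Lambda\big].\tag{15}$$

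By construction, $G_k(u)=BF_{s+1}(u)+\gamma\big[F_{s+1}(u)+u^T\sum_\ell y_s^\ell\big]$. Lemma 3.1(ii) implies
$$\mathbf E\,F_{s+1}(x_{BF_{s+1}}(\theta))\le\min F_{s+1}+\Lambda/B.$$
Thus Lemma 3.1(i), with $\Phi=G_k$ and $\Phi'=BF_{s+1}$, gives
$$W(G_k)-W(BF_{s+1})\ge-\gamma\Big[\min F_{s+1}+\frac\Lambda B+z_{s+1}^T\sum_\ell y_s^\ell\Big].$$
Add this to (15) and use $F_{s+1}\le F_{T+1}$:
$$\sum_\ell\big[f_\ell(x_s^\ell)+(y_s^\ell)^T(x_s^\ell-z_{s+1})\big]\le\min F_{T+1}+\frac\Lambda B+k\mu\Lambda+3\lambda\Lambda d_s.\tag{16}$$

$3^0$. *The movement of the centers.* By (6), Lemma 3.1(iii) applies to $BF_r$ and $BF_s$ whenever $r<s$. It gives
$$\|\sqrt{z_s}-\sqrt{z_r}\|_2^2\le d_r+\dots+d_{s-1}.\tag{17}$$
Since $D\ge6\Lambda$, it also gives
$$\|z_{s+1}-z_s\|_2\le2\sqrt{2\Lambda}\,D/T+1/t\le\delta\qquad(s\in I).\tag{18}$$

We bound the weights $\omega_{T,j}$ by the Rademacher–Menshov argument. Let $J=\lceil\log_2T\rceil\le\Lambda$. For $s\le T$, the binary expansion of $s-1$ represents $\sqrt{z_s}-\sqrt{z_1}$ as a sum of increments over dyadic intervals. At most one interval of each length $1,2,\dots,2^{J-1}$ occurs.

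For a fixed length, the squared norms of all dyadic increments sum to at most $D$, by (14) and (17). Applying the Cauchy inequality in each coordinate, we get
$$\sum_j\max_{s\le T}\big(\sqrt{z_{s,j}}-\sqrt{z_{1,j}}\big)^2\le J^2D.$$
Therefore
$$\sum_j\omega_{T,j}\le2+2\Lambda^2D.\tag{19}$$

$4^0$. *The displacements.* The derivative of $H(\cdot,\omega)$ is $\omega^{-1}$-Lipschitz and has magnitude at most $1$. Its linearization error for an increment $v$ is thus at most $\min\{v^2/(2\omega),2|v|\}$. If $\omega\ge\alpha>0$ and $\beta\ge0$, then
$$\min\Big\{\frac{(\alpha-\beta)^2}{2\omega},\,2|\alpha-\beta|\Big\}\le6(\sqrt\alpha-\sqrt\beta)^2 .$$
To see this, use the first expression when $\beta\le4\alpha$ and the second otherwise.

Let $s\in I$, and let $S$ be the value of $S_\ell$ before iteration $s$. Put $e_s=T^{-\rho}(\delta/2+6d_s)$. The last inequality, together with (11), (17) and (18), gives
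$$\begin{aligned}\psi_s(S+x_s^\ell-z_{s+1})&\le\psi_s(S+x_s^\ell-z_s)+(y_s^\ell)^T(z_s-z_{s+1})+e_s\\&\le\psi_s(S)+(y_s^\ell)^T(x_s^\ell-z_{s+1})+e_s,\end{aligned}$$
where the second line uses the convexity of $\psi_s$.

The weights are nondecreasing in $s$, so $\psi_{s+1}\le\psi_s$. Also $\psi_1(0)=0$. Summing over $I$, we find that at the end of the stage
$$\psi_T(S_\ell)\le\sum_{s\in I}(y_s^\ell)^T(x_s^\ell-z_{s+1})+T^{-\rho}(T\delta/2+6D).$$
On the other hand,
$$\sqrt T\|S\|_2\le\frac{\|S\|_2^2}{2\delta}+\frac{T\delta}2,\qquad|v|\le H(v,\omega)+\frac\omega2 .$$
By (5) and (19), it follows that $\|S_\ell\|_p\le\psi_T(S_\ell)+T^{-\rho}(T\delta/2+1+\Lambda^2D)$. Since $T\delta+6D+1\le\Lambda^2D$, we conclude that
$$\|S_\ell\|_p\le\sum_{s\in I}(y_s^\ell)^T(x_s^\ell-z_{s+1})+2\Lambda^2T^{-\rho}D.\tag{20}$$

$5^0$. *Completing the induction.* Let $\bar z$ be the result of the stage. The average of $x_s^\ell$ over $s\in I$ is $\bar z+S_\ell/|I|$. Convexity and Lipschitz continuity give
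$$|I|\,f_\ell(\bar z)\le\sum_{s\in I}f_\ell(x_s^\ell)+\|S_\ell\|_p .$$
Sum over $\ell$, and apply (20), (16), (14) and $|I|\ge T/2$:
$$f(\bar z)-\min F_{T+1}\le\frac\Lambda B+k\mu\Lambda+\frac{2D}T\big(3\lambda\Lambda+2k\Lambda^2T^{-\rho}\big).$$
By (2), the expression in parentheses is at most $5\lambda\Lambda=T/(4B)$, and $k\mu\Lambda=1/(20B)$. Hence
$$B\big(f(\bar z)-\min F_{T+1}\big)\le D_i/2+2\Lambda=D_{i+1}-\Lambda.\tag{21}$$
As $f_*\le f(\bar z)$, this proves (13) for the next stage.

Finally, apply (21) to the last stage. Using $\min F_{T+1}\le f_*$ and $2^\Lambda\ge kt$, we get
$$f(x^t)-f_*\le\frac{6\Lambda}B=120\,k\Lambda^2\big[(kT)^{-1/2-\rho}+\Lambda T^{-1-\rho}\big].$$
Since $T\ge t/(2\Lambda)$ and $\rho\le1/2$, estimate (12) follows. ∎

**Remark 4.1** Suppose the components are given on $\Delta_n$, but the minimization is over a known nonempty closed convex set $X\subset\Delta_n$. Apply the method to the $2L$-Lipschitz functions $f_\ell+L\operatorname{dist}_p(\cdot,X)$, and take a $\|\cdot\|_p$-projection of the result onto $X$. The value of $f$ at the projection is at most the penalized value before projection. So (12) holds for this problem as well.

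**Remark 4.2** The constant $L$ depends on $p$. Its value for $\|\cdot\|_p$ can exceed its value for $\|\cdot\|_1$ by a factor of order $n^{1-1/p}$. The faster rates for $p>1$ are therefore most useful when this ratio is moderate, for example when the subgradients are sparse.

### 4.1 Complexity of large-scale finite-sum minimization over a simplex

We now compare (12) with what any deterministic method can achieve. The competing method may choose both the component and the point of $\Delta_n$ adaptively. It may also be told the entire subdifferential at that point. The proof of the following statement is in Appendix 2.

**Proposition 4.1** *Let $1\le p\le2$, $k,t\ge1$ and $n\ge132kt^3$. For every deterministic method making at most $kt$ oracle calls, there are convex functions $f_1,\dots,f_k$, each $L$-Lipschitz on $\mathbf R^n$ w.r.t. $\|\cdot\|_p$, on which its result $\bar x\in\Delta_n$ satisfies*
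$$f(\bar x)-f_*\ge\frac{kL}{35}\Big[t^{-(2-1/p)}+(kt)^{-(3/2-1/p)}\Big].\tag{22}$$

Thus, for small $\varepsilon$ and sufficiently large $n$, the number of calls a deterministic method needs to guarantee the error $\varepsilon kL$ is
$$k\,\varepsilon^{-p/(2p-1)}+\varepsilon^{-2p/(3p-2)},$$
up to factors polynomial in $\ln(nk/\varepsilon)$. For $p=2$ this is $k\varepsilon^{-2/3}+\varepsilon^{-1}$.

## 5 Conclusions

For sums of $\|\cdot\|_p$-Lipschitz convex functions on a high-dimensional simplex, $1\le p\le2$, we have shown the following.

1. Up to logarithms, splitting into $k$ subsets reduces the worst-case deterministic error by the factor $\min\{\sqrt t,\,k^{3/2-1/p}\}$ compared with the best method using $t$ full subgradients.

2. The fixed cyclic order suffices for this gain. A deterministic adaptive choice of order can improve it only by a logarithmic factor.

3. These statements concern oracle calls. Unlike OSMD, our method stores up to $kt$ subgradients and requires exact Gaussian expectations and solutions of (11). We prove no bound on its arithmetic cost, and we leave open whether (12) is attainable with iterations as cheap as those of OSMD.

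## 6 Appendix 1: Proof of the exponential estimate (10)

We keep the notation of Lemma 3.2. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

$1^0$. Let $P$ be the Jacobian of $\theta\mapsto x'=x_{\Phi'}(\theta)$. Differentiating the optimality condition shows that $P$ is symmetric and positive semidefinite, with
$$v^TPv=\max_{u:\ \sum_ju_j=0}\Big[2v^Tu-u^T\nabla^2\Phi'(x')u-\sum_j\frac{u_j^2}{x'_j}\Big]\le\sum_jx'_jv_j^2 .\tag{23}$$

Let $R$ be the matrix with columns $\sqrt{\pi_r/\mu}\,\big(g_r-\sum_i\pi_ig_i\big)$. Define $R^\sharp$ and $R^\flat$ in the same way from the vectors $g_r^\sharp$ and $g_r^\flat$. Direct differentiation gives
$$\nabla^2m(x')=RR^T,\qquad \frac{\partial V}{\partial\theta}=R^\sharp R^TP .$$
In particular, $V$ has bounded derivatives. Put
$$U=P^{1/2}R,\qquad U^\sharp=P^{1/2}R^\sharp,\qquad U^\flat=P^{1/2}R^\flat,\qquad M=U^TU^\sharp .$$
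Then $U=U^\sharp+U^\flat$, and
$$\operatorname{div}V=\operatorname{Tr}M,\qquad\det\Big(\mathrm{Id}+\frac1\lambda\frac{\partial V}{\partial\theta}\Big)=\det(\mathrm{Id}+M/\lambda).$$

$2^0$. Since $\nabla^2\Phi'(x')\succeq\frac b2RR^T$, the equality in (23) gives $R^TPR\preceq\frac2b\mathrm{Id}$. By (3), $\|U\|^2\le\lambda/16$. The inequality in (23), together with (4), gives
$$\|U^\flat\|_F^2\le\frac1\mu\sum_jx'_j\sum_r\pi_r(g^\flat_{r,j})^2\le\lambda .$$
Consequently, $\|M\|\le\|U\|(\|U\|+\|U^\flat\|_F)\le\lambda/2$. Moreover,
$$2\operatorname{Tr}M+\|U^\flat\|_F^2-\|U^\sharp\|_F^2=\|U\|_F^2\ge0,$$
so that
$$\|M\|_F^2\le\|U\|^2\|U^\sharp\|_F^2\le\frac\lambda{16}(2\operatorname{Tr}M+\lambda).$$

For complex $|\zeta|\le1/2$ one has $|\ln(1+\zeta)-\zeta|\le|\zeta|^2$. By Schur's inequality, the squared moduli of the eigenvalues of $M$ sum to at most $\|M\|_F^2$. Hence $\det(\mathrm{Id}+M/\lambda)>0$ and
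$$\ln\det(\mathrm{Id}+M/\lambda)\ge\frac{\operatorname{Tr}M}\lambda-\frac{\|M\|_F^2}{\lambda^2}\ge\frac{7\operatorname{div}V}{8\lambda}-\frac1{16}.\tag{24}$$

$3^0$. Hadamard's theorem states that a proper $C^1$ map of $\mathbf R^n$ into itself with nowhere vanishing Jacobian determinant is a diffeomorphism (see [Gor72]). The map $\theta\mapsto\theta+V(\theta)/\lambda$ is proper because $\|V\|_2\le2\lambda$, so the theorem applies. Changing variables in the integral of the Gaussian density gives
$$\mathbf E\Big[\exp\Big(-\frac{V^T\theta}\lambda-\frac{\|V\|_2^2}{2\lambda^2}\Big)\det(\mathrm{Id}+M/\lambda)\Big]=1 .$$
In view of (24), the variable $Z_1=\lambda^{-1}\big(\frac78\operatorname{div}V-V^T\theta\big)$ satisfies
$$\mathbf E\,e^{Z_1}\le e^{2+1/16}<8 .$$

The variable $Z_2=\lambda^{-1}V^T\theta$ is at most $\max_r\lambda^{-1}(g_r^\sharp-g^\sharp)^T\theta$. This is a maximum of at most $t$ centered Gaussians of variance at most $4$. Hence $\mathbf E\,e^{Z_2}\le te^2<8t$.

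Finally, $\frac{7}{9\lambda}Z=\frac89Z_1+\frac19Z_2$. Convexity of the exponential gives $\mathbf E\,e^{7Z/(9\lambda)}\le8t$. By Jensen's inequality, $\mathbf E\,e^{Z/(2\lambda)}\le(8t)^{9/14}\le8t$. ∎

## 7 Appendix 2: Proof of Proposition 4.1

We build the components while running the method. In both constructions, the final component coincides near each query point with the function used to answer that query. The answers are therefore consistent.

$1^0$. *The second term.* This bound is known for a single function on the $\ell_1$-ball [Guz15]. We obtain it on the simplex by rescaling the construction of [BMN01], Appendix 2.

Let $Q=kt$, and let $N\in(Q,2Q]$ be a power of $2$. Choose orthogonal vectors $u^1,\dots,u^N\in\{\pm1\}^N$, and put $e^i=(u^i,-u^i,0)\in\mathbf R^n$. Then $\|e^i\|_q=(2N)^\rho$.

We may assume that exactly $Q$ calls are made, at points $x_1,\dots,x_Q$. Put $x_{Q+1}=\bar x$. When $x_r$ is produced, choose an unused index $i_r$ maximizing $|x_r^Te^{i}|$, and a sign $\sigma_r$ with $\sigma_rx_r^Te^{i_r}\ge0$. For a fixed $\eta>0$, let every component equal
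$$L(2N)^{-\rho}\max_{r\le Q+1}\big[\sigma_rx^Te^{i_r}-r\eta\big].$$
Call $r$ is answered using the first $r$ terms. At $x_r$, all later terms are strictly smaller than term $r$, which gives consistency. At $\bar x$, the maximum is at least $-(Q+1)\eta$.

Let $v=\sum_r\sigma_ru^{i_r}$, with positive and negative parts $v_+$ and $v_-$. Then $\|v\|_1\le\sqrt N\|v\|_2=N\sqrt{Q+1}$. At the point $(v_-,v_+,0)/\|v\|_1\in\Delta_n$, each form $\sigma_rx^Te^{i_r}$ equals $-N/\|v\|_1\le-(Q+1)^{-1/2}$. For small enough $\eta$, therefore,
$$f(\bar x)-f_*\ge kL(2N)^{-\rho}\big[(Q+1)^{-1/2}-(Q+1)\eta\big]\ge\tfrac13kL(kt)^{-1/2-\rho}.\tag{25}$$
For $k=1$, this already implies (22).

$2^0$. *The first term.* Let $k\ge2$. We adapt the division into rounds used in [WS16]. Split the calls into $3t$ consecutive rounds, some possibly empty, of at most $\lfloor k/2\rfloor$ calls each. Put $K=3t+1$ and $\eta=1/(4K^2)$.

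Before round $r$, choose an unused coordinate $j_r$ that is smaller than $\eta$ at all earlier query points. After the last round, choose $j_K$ in the same way, requiring also $\bar x_{j_K}<\eta$. A point of $\Delta_n$ has at most $1/\eta\le64t^2$ coordinates of size at least $\eta$. The choices are thus possible, since
$$64t^2(kt+1)+3t<132kt^3\le n .$$

Define the *links*
$$\phi_r(x)=\big(x_{j_{r-1}}-x_{j_r}-\eta\big)_+,\qquad r=1,\dots,K,$$
where $x_{j_0}$ stands for the constant $1/K$. Assign link $1$ to all components. For $r\ge2$, assign link $r$ to the components not called in round $r-1$. Let $f_\ell$ be $LK^{-\rho}$ times the sum of its links.

A subgradient of a sum of links has at most $K$ nonzero entries, all in $[-1,1]$. So $f_\ell$ is $L$-Lipschitz w.r.t. $\|\cdot\|_p$.

A call in round $r$ is answered using the assigned links of index at most $r$. Link $r+1$ is absent from the called component. For $r'\ge r+2$, the query point has $x_{j_{r'-1}}<\eta$ and $x_{j_{r'}}\ge0$, so link $r'$ vanishes near it. This gives consistency.

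All links vanish at the point with $x_{j_1}=\dots=x_{j_K}=1/K$, so $f_*=0$. At the result of the method, telescoping gives
$$\sum_{r=1}^K\phi_r(\bar x)\ge\frac1K-\bar x_{j_K}-K\eta\ge\frac1{2K}.$$
Every link belongs to at least $k/2$ components, and $K\le4t$. Hence
$$f(\bar x)-f_*\ge\tfrac14kLK^{-1-\rho}\ge\tfrac1{32}kL\,t^{-1-\rho}.\tag{26}$$

$3^0$. For $\alpha,\beta\ge0$ one has $\max\{\alpha/3,\beta/32\}\ge(\alpha+\beta)/35$. Choosing the construction with the larger of the bounds (25) and (26) proves (22). ∎
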